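# Minimax rates for the regression S-scale over contamination neighbourhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the bisquare S-scale functional can be estimated, uniformly over a contamination neighbourhood of the normal regression model with $p$ covariates. Let $\varepsilon$ be the size of the neighbourhood, bounded away from the breakdown point, and let $L$ bound the leverage of the contamination.

If $\varepsilon L^2$ exceeds a constant, and in particular if leverage is unrestricted, the minimax error has order $\min\{\varepsilon,\sqrt{(1+\varepsilon p)/n}\}$. The S-estimator attains this order whenever the second term is the smaller one, so that no correction can improve its rate.

If $\varepsilon$ and $L$ are fixed, $\varepsilon L^2$ is below another constant and $p\le n^\gamma$ for some $\gamma<1$, the order is $n^{-1/2}+(p/(n\log n))^{3/2}$. On these neighbourhoods the S-estimator of scale is uniformly asymptotically normal if and only if $p=o(\sqrt n)$. Some estimator has this property if and only if $p=o(n^{2/3}\log n)$. These results show how far the theorems of Omelka and Salibián-Barrera on the S-scale can be extended.

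## 1 Introduction

The S-scale of Rousseeuw and Yohai (1984) is the robust counterpart of the residual standard deviation. It measures the quality of the best linear fit, and it standardizes the residuals of MM-estimators (Yohai, 1987). Because the distribution of contaminated data is unknown, statements about its accuracy are most useful when they hold uniformly over a neighbourhood of the model. For the location-scale model, such results were obtained by Martin and Zamar (1993) and Salibian-Barrera and Zamar (2004).

Omelka and Salibián-Barrera (2006) treated regression with a fixed number $p$ of covariates. Their Theorem 1 shows that the S-scale $\hat\sigma_n$ converges to its functional $\sigma(H)$ uniformly over a full contamination neighbourhood, and states no rate. Their Theorem 3 gives a uniform linear expansion. Its assumptions are verified by limiting both the amount of contamination and its leverage, the latter through the largest eigenvalue of the second moment matrix of the contaminating covariates.

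When $p/n$ is not small the S-scale is biased downwards at the model, and Maronna and Yohai (2010) proposed corrections. Lin et al. (2024) showed that the jackknife restores asymptotic normality of functionals of Z-estimators when $p^{3/2}$ is polynomially smaller than $n$. They require three continuous derivatives of the estimating function, whereas the bisquare score has only one.

Koltchinskii and Li (2023) obtained the rate $n^{-1/2}+(p/n)^{s/2}$ for functionals of Hölder smoothness $s$. Their lower bound concerns the least favourable functional in a Hölder ball, so it does not decide the rate for a given one. For the value of the best linear fit, the answer depends on the loss. With squared loss and isotropic covariates this value can be estimated from $o(p)$ observations (Kong and Valiant, 2018). With classification loss and arbitrary distributions, order $p$ observations are needed, up to logarithms (Chen and Patel, 2022).

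Here we find the minimax rate for the bisquare S-scale at the normal model, with no logarithmic gaps, both when $\varepsilon L^2$ is large and when it is small. A trade-off between contamination and leverage thus governs every estimator of $\sigma(H)$. For fixed $\varepsilon$ and $L$, and $p\le n^\gamma$ with $\gamma<1$, our results are as follows.

| | $\varepsilon L^2$ large | $\varepsilon L^2$ small |
|---|---|---|
| Worst-case error of $\hat\sigma_n$ | $\sqrt{p/n}$ | $n^{-1/2}+p/n$ |
| Minimax error | $\sqrt{p/n}$ | $n^{-1/2}+(p/(n\log n))^{3/2}$ |
| Root-$n$ estimation is possible if and only if | $p=O(1)$ | $p=O(n^{2/3}\log n)$ |

Several of our tools are borrowed. The first lower bound uses the second moment method with a hidden direction; see Diakonikolas et al. (2017) for constructions of this type. The second uses priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011). Cancelling bias by combining sample sizes goes back to the generalized jackknife of Schucany et al. (1971); see also Jiao and Han (2020). Our contribution is to realize the hard problems inside a contamination neighbourhood and to prove matching upper bounds.

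Section 2 fixes the notation. Sections 3 and 4 treat high and low leverage, and Section 5 deals with uniform asymptotic normality. Section 6 concludes, and the proofs are collected in Section 7.

## 2 Definitions

We observe i.i.d. vectors $(Y_i,X_i)\in\mathbb R^{p+1}$, $i=1,\dots,n$, with distribution $H$ and empirical distribution $H_n$. Under the central model $H_0$,
$$Y=\theta_0^\top X+u,\qquad X\sim N(0,I_p),\quad u\sim N(0,1),$$
with $X$ and $u$ independent. By equivariance we take $\theta_0=0$. We assume throughout:

**A.1** $\rho(t)=1-(1-t^2/d^2)_+^3$ for some $d>0$, and $b=E\rho(u)$.

**A.2** $0<\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon<\min(b,1-b)$ is fixed.

Put $\psi=\rho'$ and $\kappa=E\psi'(u)=E\,u\psi(u)>0$. For a distribution $P$ let
$$g_P(\theta,s)=E_P\,\rho\Big(\frac{Y-\theta^\top X}{s}\Big),\qquad \sigma(P)=\inf\{s>0:\ g_P(\theta,s)\le b\text{ for some }\theta\}.$$
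The S-estimator of scale is $\hat\sigma_n=\sigma(H_n)$.

For $1\le L\le\infty$, the neighbourhood $\mathcal H_p(\varepsilon,L)$ consists of all $H=(1-\varepsilon')H_0+\varepsilon'H^*$ with $0\le\varepsilon'\le\varepsilon$ and $H^*$ satisfying:

**X.1** $\|X\|\le L\sqrt p$ almost surely under $H^*$, and $\lambda_{\max}(E_{H^*}XX^\top)\le L^2$.

The value $L=\infty$ gives the full neighbourhood. When $L=1$, outliers have about the same leverage as typical good observations.

**Definition 1 – Minimax error.** *$R_n(p,\varepsilon,L)$ is the infimum of those $\delta>0$ for which some estimator $T_n$ satisfies*
$$\sup_{H\in\mathcal H_p(\varepsilon,L)}P_H\big[|T_n-\sigma(H)|>\delta\big]\le 1/4 .$$

The estimator may use $H_0$, $\varepsilon$ and $L$, and need not be equivariant.

In asymptotic statements $p=p_n$, and suprema are over $\mathcal H_p(\varepsilon,L)$. We write $Z_n=UO_P(a_n)$ if $\lim_{M\to\infty}\limsup_n\sup_HP_H[|Z_n|>Ma_n]=0$. We write $Z_n=Uo_P(a_n)$ if $\sup_HP_H[|Z_n|>\delta a_n]\to0$ for every $\delta>0$.

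**Definition 2 – Uniform asymptotic normality.** *$T_n$ is uniformly asymptotically normal if there are numbers $v_{n,H}>0$, bounded above in $n$ and $H$, such that*
$$\sup_H\sup_x\big|P_H\big[\sqrt n\,(T_n-\sigma(H))\le x\,v_{n,H}\big]-\Phi(x)\big|\to0 .$$

## 3 Contaminations of high leverage

We begin with a quantitative form of uniform consistency over the full neighbourhood. The constants in this section depend only on $d$ and $\bar\varepsilon$.

**Theorem 1** *Assume **A.1–2** and let $r_n=\sqrt{(1+\varepsilon p)/n}+p/n$. There are $c,C>0$ such that, for all $n$, $p$ and $1\le t\le c/r_n$,*
$$\sup_{H\in\mathcal H_p(\varepsilon,\infty)}P_H\big[|\hat\sigma_n-\sigma(H)|>t\,r_n\big]\le C/\sqrt t .$$

The next theorem shows that this rate cannot be improved, except in the range where one does as well by ignoring the data.

**Theorem 2** *Assume **A.1–2**. There are $C_*,c,C>0$ such that, if $\varepsilon L^2\ge C_*$, then for all $n$ and $p$*
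$$c\,\min\Big\{\varepsilon,\sqrt{\frac{1+\varepsilon p}{n}}\Big\}\le R_n(p,\varepsilon,L)\le C\,\min\Big\{\varepsilon,\sqrt{\frac{1+\varepsilon p}{n}}\Big\}.$$

**Remark 1** The order $\varepsilon$ is achieved by the constant estimator $1$. If the second term of the minimum is the smaller one, then $p/n\le\varepsilon$ and hence $r_n\le2\sqrt{(1+\varepsilon p)/n}$. In that case $\hat\sigma_n$ is rate optimal as $r_n\to0$. Corrections calibrated at the model therefore cannot improve its worst-case rate, and neither can data-dependent ones. For fixed $\varepsilon$, the minimax error tends to zero if and only if $p/n\to0$.

## 4 Contaminations of low leverage

When $\varepsilon L^2$ is small, the S-estimator can be improved. For $m\le n$ let $\bar\sigma_m$ be the average of the S-scales of the $n$ cyclic blocks $\{i+1,\dots,i+m\}$, with indices taken modulo $n$. For $n>p$ put $k=\lceil\frac1{20}\log(n/p)\rceil$, and define weights $c_j$ by
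$$\pi_k(x)=\sum_{i=k}^{2k}\binom{2k}{i}x^i(1-x)^{2k-i}=\sum_{j=k}^{2k}c_jx^j. \tag{4.1}$$
Our estimator is
$$\hat\sigma_n^J=\sum_{j=k}^{2k}c_j\,\bar\sigma_{m_j},\qquad m_j=\lfloor nk/j\rfloor. \tag{4.2}$$
For $k=1$ this is the half-sample jackknife $2\hat\sigma_n-\bar\sigma_{\lfloor n/2\rfloor}$. It has the equivariance properties of $\hat\sigma_n$ and uses neither $\varepsilon$ nor $L$.

Let $\theta(H)$ minimize $g_H(\cdot,\sigma(H))$, and set
$$U_i=\frac{Y_i-\theta(H)^\top X_i}{\sigma(H)},\qquad b_H=\frac{E_H[U_1\psi(U_1)]}{\sigma(H)},\qquad \ell_n=\frac1{n\,b_H}\sum_{i=1}^n[\rho(U_i)-b].$$

**Theorem 3** *Assume **A.1–2**. There is $c_*>0$, depending only on $d$, with the following property. Fix $\varepsilon$ and $L$ with $\varepsilon L^2\le c_*$, fix $\gamma<1$, and let $p\le n^\gamma$.*

*(a) There are non-random numbers $B_H(1/n)$, uniformly of order $O(p/n)$, such that*
$$\hat\sigma_n-\sigma(H)=\ell_n+B_H(1/n)+Uo_P(n^{-1/2}+p/n).$$
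*At the model, $B_{H_0}(1/n)=-\dfrac{E\psi^2(u)}{2\kappa^2}\,\dfrac pn+O(p^2/n^2)$.*

*(b) The estimator (4.2) satisfies*
$$\hat\sigma_n^J-\sigma(H)=\ell_n+Uo_P(n^{-1/2})+UO_P\Big(\Big(\frac p{n\log n}\Big)^{3/2}\Big).$$

The last term, including its logarithm, is unavoidable.

**Theorem 4** *Under the assumptions of Theorem 3 there are $c,C>0$, not depending on $n$ or $p$, such that for all large $n$*
$$c\Big[\frac1{\sqrt n}+\Big(\frac p{n\log n}\Big)^{3/2}\Big]\le R_n(p,\varepsilon,L)\le C\Big[\frac1{\sqrt n}+\Big(\frac p{n\log n}\Big)^{3/2}\Big].$$

**Remark 2** The two lower bounds have different causes. With high leverage, the objective function can be minimized on a whole sphere, and a small advantage in one unknown direction cannot be detected. With low leverage the minimum is unique. The difficulty then comes from outliers whose standardized residuals lie at the rejection point $d$, where $1-\rho$ has a one-sided cubic zero.

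## 5 Uniform asymptotic normality

The preceding results give the exact range of dimensions in which a uniform normal approximation is possible.

**Corollary 1** *Assume **A.1–2**, fix $\varepsilon$ and $L$ with $\varepsilon L^2\le c_*$, and let $p=p_n$ be any sequence.*

*(a) $\hat\sigma_n$ is uniformly asymptotically normal if and only if $p=o(\sqrt n)$.*

*(b) A uniformly asymptotically normal estimator of $\sigma(H)$ exists if and only if $p=o(n^{2/3}\log n)$. In that case $\hat\sigma_n^J$ is one, with $v_{n,H}^2=E_H[\rho(U_1)-b]^2/b_H^2$.*

The variance in (b) is that of the S-scale in fixed dimension, so the correction has no first-order cost.

## 6 Conclusion

For the bisquare loss at the normal model, the two results of Omelka and Salibián-Barrera on the S-scale have different limits. Uniform consistency in probability over a full neighbourhood of fixed size extends to $p=o(n)$, and no estimator goes further or converges at a faster rate. The uniform normal approximation, for small $\varepsilon L^2$, extends to $p=o(\sqrt n)$ for the S-estimator and to $p=o(n^{2/3}\log n)$ for the best estimator.

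We have not determined the rate for $c_*<\varepsilon L^2<C_*$, and we have not optimized these constants. The estimator (4.2) serves to show that the lower bound is attained. We make no claim about its behaviour in small samples.

## 7 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$, $p$ or $H$. We write $Pf=\int f\,dP$. Each observation carries an unobserved label $I$, equal to $1$ if it comes from $H^*$ and to $0$ otherwise.

The function $G(v)=E\rho(vu)$ is a smooth bijection of $(0,\infty)$ onto $(0,1)$, with $G'>0$, $G(1)=b$ and $G'(1)=\kappa$. Moreover,
$$g_{H_0}(\theta,s)=G\big(\sqrt{1+\|\theta\|^2}\,/s\big). \tag{7.1}$$

We use two standard facts repeatedly.

**F.1** For every set $A$ of labelled observations,
$$E\sup_{\theta,s}\Big|(H_n-H)\Big[1_A\,\rho\Big(\frac{y-\theta^\top x}{s}\Big)\Big]\Big|\le C\sqrt{p\,H(A)/n}.$$
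Indeed, $\rho(r/s)=\int_0^d\psi(t)1\{|r|>st\}\,dt$. The sets $\{|y-\theta^\top x|>t\}$ are unions of two half-spaces, so they have VC dimension at most $Cp$. The bound follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), with envelope $1_A$.

**F.2** Suppose that two priors on the neighbourhood give probability at least $1-\alpha$ to $\{\sigma(H)\le a\}$ and to $\{\sigma(H)\ge a+\Delta\}$, respectively. Let $\tau$ be the total variation distance between the resulting laws of the sample. Comparing $T_n$ with $a+\Delta/2$ shows that, for some $H$, its error is at least $\Delta/2$ with probability at least $(1-\tau)/2-\alpha$. If this number exceeds $1/4$, then $R_n\ge\Delta/2$. Recall also that $\tau\le\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence.

### 7.1 Proofs for Section 3

Here constants depend only on $d$ and $\bar\varepsilon$. Every member of $\mathcal H_p(\varepsilon,\infty)$ can be written with $\varepsilon'=\varepsilon$.

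**Lemma 1** *There are $0<s_1<s_2$ such that, for $H\in\mathcal H_p(\varepsilon,\infty)$ and $\sigma=\sigma(H)$:*

*(i) $s_1\le\sigma\le s_2$ and $|\sigma-1|\le C\varepsilon$;*

*(ii) $g_H(\cdot,\sigma)$ attains its minimum, which equals $b$;*

*(iii) for $0<\delta\le s_1/2$, $\inf_\theta g_H(\theta,\sigma-\delta)\ge b+c\delta$, and $g_H(\theta,\sigma+\delta)\le b-c\delta$ for some $\theta$;*

*(iv) if $g_H(\theta,s)\le b-\delta$ for some $\theta$ and $\delta>0$, then $\sigma\le s-c\delta$.*

**Proof** We have $g_H(\theta,s)\ge(1-\varepsilon)G(1/s)$ and $g_H(0,s)\le(1-\varepsilon)G(1/s)+\varepsilon$. Hence
$$\frac{b-\varepsilon}{1-\varepsilon}\le G(1/\sigma)\le\frac b{1-\varepsilon},$$
which gives (i).

Choose $K_0$ with $(1-\bar\varepsilon)G(K_0/(2s_2))>b$. Then $g_H(\theta,s)\ge b+c$ for $\|\theta\|>K_0$ and $s\le2s_2$, so (ii) follows by continuity and compactness. For $\|\theta\|\le K_0$ and $s\in[s_1/2,2s_2]$ we have $\partial_sg_H\le(1-\varepsilon)\partial_sg_{H_0}\le-c$. Together with the previous bound this gives (iii). Part (iv) follows from (ii), since $-C\le\partial_sg_H\le0$ for $s\ge s_1$. ∎

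**Proof of Theorem 1** Let $\delta=tr_n\le s_1/2$. Lemma 1(iii) and Chebyshev's inequality, applied at one value of $\theta$, give $P_H[\hat\sigma_n>\sigma+\delta]\le C/(n\delta^2)\le C/t^2$.

For the other tail put $s=\sigma-\delta$, $f_\theta=\rho((y-\theta^\top x)/s)$ and $\mu=\inf_\theta Hf_\theta\ge b+c\delta$. If $H_nf_\theta>b$ for all $\theta$, then $\hat\sigma_n\ge s$. Decompose $(H_n-H)f_\theta=D_1+D_2(\theta)+D_3(\theta)$, where the three terms are $H_n-H$ applied to
$$(1-I)f_0,\qquad If_\theta,\qquad(1-I)(f_\theta-f_0).$$
Clearly $E|D_1|\le n^{-1/2}$, and F.1 gives $E\sup|D_2|\le C\sqrt{\varepsilon p/n}$. Furthermore,
$$E\sup_{\|\theta\|\le r}|D_3(\theta)|\le C\min(r,1)\sqrt{p/n},\qquad0<r\le\infty. \tag{7.2}$$
The bound with $1$ is F.1. For the bound with $r$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the left side by $Cr\,E\|n^{-1}\sum_i\zeta_i(1-I_i)X_i\|$, where the $\zeta_i$ are independent random signs.

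Let $w(\theta)=\min(\|\theta\|^2,1)$, $a^2=\varepsilon+tp/n$ and
$$\Xi=\sup_\theta\frac{|D_3(\theta)|}{a^2+w(\theta)}.$$
Apply (7.2) on the ball $\|\theta\|\le a$, on the shells $2^ja<\|\theta\|\le2^{j+1}a$ with $2^ja<1$, and on $\{\|\theta\|\ge1\}$. Summing a geometric series gives $E\,\Xi\le C\sqrt{p/n}/a\le C/\sqrt t$.

By (7.1) there is $c_1>0$ such that
$$Hf_\theta-\mu\ge Hf_\theta-Hf_0\ge c_1w(\theta)-\varepsilon.$$
The event $\{\Xi\le c_1\}$ has probability at least $1-C/\sqrt t$. On it, $|D_3(\theta)|\le Hf_\theta-\mu+C\Xi a^2$ for all $\theta$, and therefore
$$\inf_\theta H_nf_\theta\ge b+ctr_n-\big(|D_1|+\sup|D_2|+C\Xi a^2\big).$$
The bracket has expectation at most $C\sqrt t\,r_n$. Markov's inequality completes the proof. ∎

**Lemma 2** *For every $L\ge1$, $R_n(p,\varepsilon,L)\ge c\min(\varepsilon,n^{-1/2})$.*

**Proof** For $0\le t\le1$ define $H_t^*$ as follows. The vector $X$ is standard normal conditioned on $\|X\|\le\sqrt p$, an event of probability at least $1/2$. Independently, $Y$ has density $1+t(b-\rho(y))$ with respect to $N(0,1)$. Then $H^t=(1-\varepsilon)H_0+\varepsilon H_t^*$ belongs to $\mathcal H_p(\varepsilon,1)$.

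Under $H^0$, $Y$ is standard normal and independent of $X$. Since $E\rho((u-a)/s)$ is smallest at $a=0$, we get $\sigma(H^0)=1$. Also $g_{H^t}(0,1)=b-\varepsilon t\operatorname{var}\rho(u)$, so $\sigma(H^t)\le1-c\varepsilon t$ by Lemma 1(iv).

Finally, $|dH^t/dH^0-1|\le4\varepsilon t$. With $\varepsilon t=\min(\varepsilon,1/(8\sqrt n))$, the chi-square divergence between the laws of the sample is at most $e^{1/4}-1$. Apply F.2. ∎

**Proof of Theorem 2** For the upper bound use Theorem 1 with a large fixed $t$, together with Remark 1. If the minimum equals $\varepsilon$, or if $r_n$ is too large for Theorem 1 to apply, use the constant estimator and Lemma 1(i). In view of Lemma 2, it remains to prove $R_n\ge c\min(\varepsilon,\sqrt{\varepsilon p/n})$.

*(a) Choice of constants.* Let $y_0=ds_2$. For $a\ge0$ and $s\in[s_1,s_2]$ put
$$f_{a,s}(x)=1-\frac12\Big[\rho\Big(\frac{y_0-ax}s\Big)+\rho\Big(\frac{y_0+ax}s\Big)\Big].$$
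This function is even and continuous, takes values in $[0,1]$, and vanishes at $0$. Let $4c_2=\min_sEf_{y_0,s}(u)>0$.

The set $\mathcal K=\{(a,s):Ef_{a,s}(u)\ge2c_2\}$ is compact, because $Ef_{a,s}(u)\le P(|au|\le2y_0)$. On $\mathcal K$ the function $f_{a,s}$ is not constant, so $v_0=\min_{\mathcal K}\operatorname{var}f_{a,s}(u)>0$. By (7.1), there is $C_2$ with $0\le g_{H_0}(\theta,s)-g_{H_0}(0,s)\le C_2\|\theta\|^2$ for $s\in[s_1,s_2]$. Set
$$K_1^2=\max(4,1/c_2,2/v_0),\qquad\lambda^2=\frac{C_2y_0^2}{c_2\varepsilon},\qquad C_*=\frac{K_1^2C_2y_0^2}{c_2}.$$
Then $\varepsilon L^2\ge C_*$ means $L\ge K_1\lambda$.

*(b) A sphere of minima.* Let $Z\sim N(0,I_p)$ and $A=\{\|Z\|\le K_1\sqrt p\}$, so that $P(A^c)\le K_1^{-2}$. Let $H^*$ be the law of $(\pm y_0,\lambda Z1_A)$, with an independent fair sign. Put $H=(1-\varepsilon)H_0+\varepsilon H^*$ and $\sigma=\sigma(H)$. For a unit vector $v$,
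$$g_{H^*}(av/\lambda,\sigma)=1-E\big[f_{a,\sigma}(v^\top Z)1_A\big].$$
Taking $a=y_0$ gives
$$g_H(y_0v/\lambda,\sigma)-g_H(0,\sigma)\le c_2\varepsilon-3c_2\varepsilon=-2c_2\varepsilon.$$
Now write a minimizer of $g_H(\cdot,\sigma)$ as $av/\lambda$. Since $g_{H_0}(\cdot,\sigma)$ is smallest at $0$, the last inequality forces $(a,\sigma)\in\mathcal K$. By rotation invariance and Lemma 1(ii), $g_H(av/\lambda,\sigma)=b$ for every unit vector $v$.

*(c) A hidden direction.* Put $f=f_{a,\sigma}$, $h=f-Ef(u)$ and $\delta=\min\{1,\sqrt{p/(4n\varepsilon)}\}$. Define $H^v$ in the same way as $H$, except that $Z$ has density $1+\delta h(v^\top z)\in[0,2]$ with respect to $N(0,I_p)$. Both $H$ and $H^v$ belong to $\mathcal H_p(\varepsilon,L)$. Moreover,
$$g_{H^v}(av/\lambda,\sigma)=b-\varepsilon\delta E\big[(hf)(v^\top Z)1_A\big]\le b-\varepsilon\delta(v_0-K_1^{-2})\le b-\varepsilon\delta v_0/2 .$$
Lemma 1(iv) gives $\sigma(H^v)\le\sigma(H)-c\varepsilon\delta$ for every $v$.

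Let $v$ be uniform on the unit sphere. Revealing the labels, and the vectors $Z$ of the outliers, can only increase the chi-square divergence of the mixture from $H^{\otimes n}$. One observation then has likelihood ratio $1+\delta Ih(v^\top Z)$.

The Hermite expansion of $h$ contains only even degrees $j\ge2$. Its coefficients $h_j$ satisfy $\sum_jh_j^2\le1$, so
$$0\le E\big[h(v^\top Z)h(v'^\top Z)\big]=\sum_jh_j^2(v^\top v')^j\le(v^\top v')^2 .$$
For independent uniform $v$ and $v'$ we have $E(v^\top v')^{2j}\le Eu^{2j}/p^j$. Hence
$$1+\chi^2\le E\exp\{n\varepsilon\delta^2(v^\top v')^2\}\le E\exp\{p(v^\top v')^2/4\}\le Ee^{u^2/4}=\sqrt2 .$$
The total variation distance is thus below $1/3$, and F.2 gives $R_n\ge c\varepsilon\delta$. ∎

### 7.2 Proofs for Sections 4 and 5

From now on constants may also depend on $\varepsilon$, $L$ and $\gamma$, unless stated otherwise. Write $z=(\theta,s)$, $z_*=(0,1)$ and $\Psi_P=(\nabla_\theta g_P,\ b-g_P)$. For $w=(w_1,w_2)$ and $w'=(w_1',w_2')$ in $\mathbb R^p\times\mathbb R$, the Jacobian satisfies
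$$w^\top D\Psi_P(z)w'=P\left[(w_1^\top x,\ w_2)\begin{pmatrix}\psi'(r)/s^2&(\psi(r)+r\psi'(r))/s^2\\ \psi(r)/s&r\psi(r)/s\end{pmatrix}\begin{pmatrix}w_1'^\top x\\ w_2'\end{pmatrix}\right], \tag{7.3}$$
where $r=(y-\theta^\top x)/s$. For $s\in[1/2,3/2]$, the entries of the matrix are bounded and Lipschitz in $(\theta^\top x,s)$, uniformly in $y$.

It follows that $D\Psi_{H_0}(z_*)=\kappa I_{p+1}$ and, by Hölder's inequality, that $\|D\Psi_{H_0}(z)-\kappa I_{p+1}\|\le C\|z-z_*\|$. Fix $r_0\le1/2$, depending only on $d$, such that this bound is at most $\kappa/4$ on $\mathcal B=\{\|z-z_*\|\le r_0\}$. We call $P$ *regular* if:

**R.1** $\lambda_{\max}(Pxx^\top)\le3$;

**R.2** $\|D\Psi_P(z)-\kappa I_{p+1}\|\le\kappa/2$ on $\mathcal B$;

**R.3** $g_P(\cdot,\sigma(P))$ has a minimizer $\theta(P)$, and $z(P)=(\theta(P),\sigma(P))$ satisfies $\Psi_P(z(P))=0$ and $\|z(P)-z_*\|\le r_0/2$.

Condition R.2 implies
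$$\|\Psi_P(z)-\Psi_P(z')\|\ge\tfrac\kappa2\|z-z'\|,\qquad z,z'\in\mathcal B. \tag{7.4}$$

**Lemma 3** *There is $c_*>0$, depending only on $d$, such that if $\varepsilon L^2\le c_*$ then every $H\in\mathcal H_p(\varepsilon,L)$ is regular. If also $p\le n^\gamma$ and $n/3\le m\le n$, the event $\mathcal E_m$ that $H_m$ is regular satisfies $P_H(\mathcal E_m^c)\le C\exp(-cn^{1-\gamma})$.*

**Proof** Split $P=H$ or $P=H_m$ according to the label as $P=P_0+P_1$. For $\delta>0$ consider the conditions
$$P_1(\mathbb R^{p+1})\le\delta,\qquad\lambda_{\max}(P_1xx^\top)\le\delta, \tag{7.5}$$
$$\sup_{\theta,s}|g_{P_0}-g_{H_0}|\le\delta,\qquad\sup_{\mathcal B}\|D\Psi_{P_0}-D\Psi_{H_0}\|\le\delta,\qquad\lambda_{\max}(P_0xx^\top)\le2. \tag{7.6}$$
For small $\delta$, depending only on $d$, these imply R.1 and, by (7.3), R.2.

They also give $|g_P-g_{H_0}|\le2\delta$. Put $r_1=r_0/4$. By (7.1), for small $\delta$,
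$$g_P(0,1+r_1)<b<\inf_\theta g_P(\theta,1-r_1), \tag{7.7}$$
and $g_P(\theta,s)>g_P(0,s)$ whenever $\|\theta\|\ge r_1$ and $|s-1|\le r_1$. Thus $\min_\theta g_P(\theta,s)$ is continuous on $[1-r_1,1+r_1]$ and is attained only in $\{\|\theta\|<r_1\}$. It equals $b$ at $\sigma(P)$, which lies in this interval. This proves R.3, and (7.4) shows that $\theta(P)$ is unique.

For $P=H$, conditions (7.5) and (7.6) hold with $\delta/6$ in place of $\delta$ once $c_*$ is small.

For $P=H_m$ we use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It implies that a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose mean has norm at most $t/6$, has norm above $t$ with probability at most $D2^{-t/R}$. Apply it to the matrices $I_i\operatorname{diag}(1,X_iX_i^\top)$ with $R=L^2p$. Then (7.5) fails with probability at most $(p+1)2^{-\delta m/(L^2p)}$.

By F.1 and the bounded differences inequality, the first condition in (7.6) fails with probability at most $Ce^{-cm}$. For the second, fix $z\in\mathcal B$ and unit vectors $w,w'$. The integrand of (7.3), multiplied by $1-I$, has bounded sub-exponential norm. By Bernstein's inequality, its average is within $\delta/3$ of its mean except with probability $2e^{-cm}$.

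Outside an event of probability $Ce^{-cm}$, all good observations have $\|X_i\|\le m$. The average and its mean are then $Cm^3$-Lipschitz in $(z,w,w')$. A union bound over a net of mesh $cm^{-3}$, which has at most $e^{Cp\log m}$ points, gives the second condition. The third follows from the same argument with the integrand $(1-I)(w_1^\top x)^2$. ∎

The next lemma is used for both the upper and the lower bound. Note that $b_H=-\partial_sg_H(z(H))$ lies in $[\kappa/2,3\kappa/2]$ when $H$ is regular.

**Lemma 4** *Let $H$ and $P$ be regular and let $\xi\in\mathbb R^p$. With $z_1=(\theta(H)+\xi,\sigma(H))$ put*
$$M=g_P(z_1)-b,\qquad N=-\partial_sg_P(z_1)-b_H,\qquad\eta=\|\nabla_\theta g_P(z_1)\|.$$
*Then $|\sigma(P)-\sigma(H)-M/b_H|\le C(M^2+N^2+\eta^2+\|\xi\|^4)$.*

**Proof** The left side is bounded, so we may assume $\|\xi\|\le r_0/2$. Then $z_1\in\mathcal B$, and (7.4) shows that $e=z(P)-z_1$ satisfies $\|e\|\le C(|M|+\eta)$. By R.1 the Hessian of $g_P$ is bounded on $\mathcal B$. Therefore
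$$0=g_P(z(P))-b=M-(b_H+N)(\sigma(P)-\sigma(H))+O(\eta\|e\|+\|e\|^2).$$
Since $|\sigma(P)-\sigma(H)|\le\|e\|$, the claim follows. ∎

For $H\in\mathcal H_p(\varepsilon,L)$ define
$$W_i=X_i/\sigma(H),\qquad\mathbf C_H=E[\psi'(U_1)W_1W_1^\top],\qquad V_i=\mathbf C_H^{-1}\psi(U_i)W_i .$$
By R.2 the eigenvalues of $\mathbf C_H$ lie in $[\kappa/2,3\kappa/2]$, and by R.3 we have $EV_1=0$. Let $\tau^2(w)=E(w^\top V_1)^2$. With $Z$ an independent standard normal variable, put
$$S_H(t)=E\big[\rho(U_1+\sqrt t\,\tau(W_1)Z)-\rho(U_1)\big],\qquad\beta_H=E[\psi(U_1)W_1^\top V_1],$$
and $B_H(t)=(S_H(t)-\beta_Ht)/b_H$.

The function $1-\rho$ is $C^2$ with compact support, and its third derivative has bounded variation. Hence $1-\rho(x)=\int e^{i\omega x}\phi(\omega)\,d\omega$ with $|\phi(\omega)|\le C(1+|\omega|)^{-4}$, and
$$S_H(t)=E\int e^{i\omega U_1}\phi(\omega)\big(1-e^{-t\tau^2(W_1)\omega^2/2}\big)\,d\omega. \tag{7.8}$$
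Since $\tau^2(w)\le C\|w\|^2$ and $|\beta_H|\le Cp$, we have
$$B_H(0)=0,\qquad|B_H(t)-B_H(t')|\le Cp\,|t-t'|. \tag{7.9}$$

**Lemma 5** *Under the assumptions of Theorem 3, for $n/3\le m\le n$,*
$$E\Big[\big|\hat\sigma_m-\sigma(H)-\ell_m-B_H(1/m)\big|\,1_{\mathcal E_m}\Big]\le C\Big(\frac pn\Big)^{1/4}\Big[\frac1{\sqrt n}+\Big(\frac pn\Big)^{3/2}\Big].$$

**Proof** Put $\xi=m^{-1}\sum_{i\le m}V_i$ and $\xi'=\xi-V_1/m$. The vector $\xi'$ is independent of the first observation.

*(a) Moments.* Condition X.1 and the normality of $H_0$ give, for each fixed $j\ge0$,
$$E\|W_1\|^j\le Cp^{j/2},\qquad E\big[(w^\top W_1)^2\|W_1\|^j\big]\le Cp^{j/2}\|w\|^2 .$$
The same bounds hold for $V_1$. In particular, $E|w^\top V_1|^3\le C\sqrt p\,\|w\|^3$ and $E(w^\top V_1)^4\le Cp\|w\|^4$. As $p\le3m$, it follows that
$$E(w^\top\xi)^4\le\frac{C\|w\|^4}{m^2},\qquad E\|\xi\|^4\le\frac{Cp^2}{m^2},\qquad E(W_1^\top\xi)^4\le\frac{Cp^2}{m^2}. \tag{7.10}$$
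The first two bounds also hold for $\xi'$, and for the centred average of $f(U_i)W_i$ when $f$ is bounded. The third follows by writing $W_1^\top\xi=W_1^\top\xi'+W_1^\top V_1/m$.

Let $\Lambda=\lambda_{\max}(m^{-1}\sum_iW_iW_i^\top)$. It is bounded on $\mathcal E_m$, and $E\Lambda^8\le Cp^8$. Lemma 3 and the Cauchy–Schwarz inequality give $E\Lambda^4\le C$. For any real numbers $a_i$,
$$\Big\|\frac1m\sum_ia_iW_i\Big\|^2\le\Lambda\,\frac1m\sum_ia_i^2. \tag{7.11}$$

*(b) Application of Lemma 4 with $P=H_m$.* Both $M$ and $N$ have the form $H_mf(U-W^\top\xi)-Hf(U)$, with $f(x)=\rho(x)$ or $f(x)=x\psi(x)/\sigma(H)$. In both cases $f$ and $f'$ are bounded and $f'$ is Lipschitz. The difference therefore equals
$$(H_m-H)f(U)-\xi^\top H[f'(U)W]-\xi^\top(H_m-H)[f'(U)W]+O\big(H_m(W^\top\xi)^2\big).$$
By (a), $E(M^2+N^2)\le C(1/m+p^2/m^2)$.

Let $A_i=\psi'(U_i)W_iW_i^\top-\mathbf C_H$. The choice of $\xi$ gives
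$$\nabla_\theta g_{H_m}(z_1)=\frac1{m^2}\sum_{i,j}A_iV_j+\frac1m\sum_ia_iW_i,\qquad|a_i|\le C(W_i^\top\xi)^2 .$$
Since $A_i$ and $V_j$ are centred,
$$E\Big\|\sum_{i\ne j}A_iV_j\Big\|^2\le2m^2E\|A_1V_2\|^2\le Cm^2E\operatorname{tr}(A_1^2)\le Cm^2p^2 .$$
For a unit vector $w$, $|Ew^\top A_1V_1|\le CE\big[|w^\top W_1|\,\|W_1\|^2\big]\le Cp$. Hence
$$E\Big\|\sum_iA_iV_i\Big\|^2\le m^2\|EA_1V_1\|^2+mE\|A_1V_1\|^2\le C(m^2p^2+mp^3).$$
With (7.10) and (7.11) we obtain $E[\eta^21_{\mathcal E_m}]\le Cp^2/m^2$.

Now write $M=b_H\ell_m+Q$, where
$$Q=\frac1m\sum_i\big[\rho(U_i-W_i^\top\xi)-\rho(U_i)\big].$$
Lemma 4 yields
$$E\big[|\hat\sigma_m-\sigma(H)-\ell_m-Q/b_H|\,1_{\mathcal E_m}\big]\le C(1/m+p^2/m^2). \tag{7.12}$$

*(c) The variance of $Q$.* Let $Q'=m^{-1}\sum_{i\ge2}[\rho(U_i-W_i^\top\xi')-\rho(U_i)]$. The statistic $Q$ is symmetric and $Q'$ does not involve the first observation. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore gives $\operatorname{var}Q\le mE(Q-Q')^2$. By Taylor's formula,
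$$|Q-Q'|\le\frac{C|W_1^\top\xi|}m+\frac{|\Gamma^\top V_1|}m+\frac C{m^3}\sum_{i\ge2}(W_i^\top V_1)^2,\qquad\Gamma=\frac1m\sum_{i\ge2}\psi(U_i-W_i^\top\xi')W_i .$$

The first term has second moment at most $Cp/m^3$. By (7.11), $\|\Gamma\|\le C(1+\Lambda)\|\xi'\|$, so $E\|\Gamma\|^2\le Cp/m$. As $\Gamma$ is independent of $V_1$, the second term also has second moment at most $Cp/m^3$.

Given $V_1$, the average $m^{-1}\sum_{i\ge2}(W_i^\top V_1)^2$ has mean at most $C\|V_1\|^2$ and variance at most $Cp\|V_1\|^4/m$. So the third term has second moment at most $Cp^2/m^4$. Altogether,
$$\operatorname{var}Q\le Cp/m^2. \tag{7.13}$$

*(d) The mean of $Q$.* Expanding in $W_1^\top V_1/m$ gives
$$EQ=E\big[\rho(U_1-W_1^\top\xi')-\rho(U_1)\big]-\frac1mE\big[\psi(U_1-W_1^\top\xi')\,W_1^\top V_1\big]+O(p^2/m^2).$$
Given the first observation, $\psi(U_1-W_1^\top\xi')$ has mean $\psi(U_1)+O(\|W_1\|^2/m)$, because $E\xi'=0$ and $\psi'$ is Lipschitz. The second term is thus $-\beta_H/m+O(p^2/m^2)$.

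For the first term put $t=(m-1)/m^2$. Comparing characteristic functions one factor at a time gives
$$\big|Ee^{-i\omega w^\top\xi'}-e^{-t\tau^2(w)\omega^2/2}\big|\le\min\Big\{2,\frac{C\sqrt p\,\|w\|^3|\omega|^3}{m^2}\Big\}\le C\Big(\frac{\sqrt p\,\|w\|^3}{m^2}\Big)^{7/8}|\omega|^{21/8}.$$
The right side is integrable against $|\phi|$. By (7.8), the first term is $S_H(t)+O((p/m)^{7/4})$. Replacing $t$ by $1/m$ costs $O(p/m^2)$, so
$$EQ/b_H=B_H(1/m)+O\big((p/m)^{7/4}\big). \tag{7.14}$$
The lemma follows from (7.12)–(7.14). ∎

**Proof of Theorem 3** The expansion in (a) follows from Lemmas 3 and 5 and from (7.9). At $H_0$, with $\nu=E\psi^2(u)$, we have $b_H=\kappa$, $\beta_H=p\nu/\kappa$ and $\tau^2(w)=\nu\|w\|^2/\kappa^2$. Also
$$S_{H_0}(t)=E\,G\big(\sqrt{1+t\tau^2(X_1)}\big)-G(1)=\frac{tp\nu}{2\kappa}+O(t^2p^2).$$
This gives the formula for $B_{H_0}(1/n)$.

For (b), definition (4.1) gives $\sum_j|c_j|\le9^k\le9(n/p)^{1/8}$. For $x\in[0,1]$, $1-\pi_k(x)$ is the probability that a binomial variable $J$ with parameters $(2k,1-x)$ is at least $k+1$. Markov's inequality applied to $J(J-1)$ gives
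$$0\le1-\pi_k(x)\le\min\{1,4(1-x)^2\}. \tag{7.15}$$
In particular, $\sum_jc_j=1$ and $\sum_jjc_j=0$.

Each block is an i.i.d. sample of size between $n/3$ and $n$. By Lemma 3, all $n(k+1)$ blocks are regular with probability tending uniformly to one. Each observation lies in exactly $m_j$ of the $n$ blocks of length $m_j$, so the linear terms of these blocks average to $\ell_n$. Lemma 5 now gives
$$\hat\sigma_n^J-\sigma(H)=\ell_n+\sum_jc_jB_H\Big(\frac j{nk}\Big)+UO_P\Big(\Big(\frac pn\Big)^{1/8}\Big[\frac1{\sqrt n}+\Big(\frac pn\Big)^{3/2}\Big]\Big). \tag{7.16}$$
Here we replaced $1/m_j$ by $j/(nk)$. By (7.9) this costs $O(9^kp/n^2)$, which is absorbed in the remainder.

The terms in $\beta_H$ cancel because $\sum_jjc_j=0$. Put $\delta=\tau^2(W_1)/(nk)$. By (7.8) and (7.15),
$$\Big|\sum_jc_jS_H\Big(\frac j{nk}\Big)\Big|\le E\int|\phi(\omega)|\big(1-\pi_k(e^{-\delta\omega^2/2})\big)d\omega\le CE\int\frac{\min(1,\delta^2\omega^4)}{\omega^4}\,d\omega\le CE\delta^{3/2}.$$
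This is at most $C(p/(nk))^{3/2}$. Since $p\le n^\gamma$, we have $k\ge c\log n$ and $(p/n)^{1/8}=o((\log n)^{-3/2})$. So (7.16) proves (b). ∎

**Lemma 6** *Fix $\varepsilon\le c_*$ and $\gamma<1$, and let $q$ be an integer with $n^{2/3}\le q\le\min(p,n^\gamma)$. For large $n$ there are priors $\Pi_+,\Pi_-$ on $\mathcal H_p(\varepsilon,1)$ and numbers $\sigma_+,\sigma_-$ such that:*

*(i) $\Delta=\sigma_--\sigma_+\ge c\,(q/(n\log n))^{3/2}$;*

*(ii) $\Pi_\pm(|\sigma(H)-\sigma_\pm|>\Delta/4)\to0$, uniformly in $p$ and $q$;*

*(iii) the two laws of the sample are at total variation distance at most $1/n$.*

**Proof** *(a) The contaminations.* Let $s_0$ solve
$$(1-\varepsilon)G(1/s_0)+\tfrac\varepsilon2\rho(d/2)+\tfrac\varepsilon2=b .$$
For $t\in[-1,1]^q$ define $H_t^*$ as follows. Choose $j$ uniformly from $\{1,\dots,q\}$ and set $X=\sqrt q\,e_j$, where $e_j$ is the $j$th coordinate vector. Then set
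$$Y=ds_0\ \text{ with probability }\tfrac12,\qquad Y=\pm\tfrac12ds_0\ \text{ with probability }\tfrac14(1\pm t_j).$$
The distribution $H^t=(1-\varepsilon)H_0+\varepsilon H_t^*$ belongs to $\mathcal H_p(\varepsilon,1)$ and is regular.

For $H=H^0$ we have $\Psi_H(0,s_0)=0$, and (7.7) gives $|s_0-1|\le r_1$. Hence $z(H)=(0,s_0)$ by (7.4). The matrix $\mathbf C_H$ is diagonal, and its first $q$ entries have a common value $\kappa'\in[\kappa/2,3\kappa/2]$.

*(b) Expansion of $\sigma(H^t)$.* Suppose $\max_j|t_j|\le T$, with $T$ small. We apply Lemma 4 with $P=H^t$ and $\xi=-\mathbf C_H^{-1}\nabla_\theta g_P(0,s_0)$. Explicitly, $\xi_j=0$ for $j>q$, and
$$\xi_j=\frac{s_0\,a\,t_j}{\sqrt q}\quad(j\le q),\qquad a=\frac{\varepsilon\psi(d/2)}{2\kappa's_0^2}.$$
Thus $\|\xi\|^2=s_0^2a^2q^{-1}\sum_jt_j^2\le CT^2$.

The contamination contributes to the $j$th coordinate of $\nabla_\theta g_P(\xi,s_0)$ the amount
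$$-\frac\varepsilon{2s_0\sqrt q}\Big[\frac{1+t_j}2\psi\big(\tfrac d2-at_j\big)-\frac{1-t_j}2\psi\big(\tfrac d2+at_j\big)+\psi(d-at_j)\Big].$$
The bracket equals $t_j\psi(d/2)-at_j\psi'(d/2)+O(T^2)$. By (7.1), the contribution of $H_0$ is linear in $\xi$ up to an error of norm $O(T^3)$. The linear terms add up to $\nabla_\theta g_P(0,s_0)+\mathbf C_H\xi=0$. Hence $\eta\le CT^2$.

For $f(x)=\rho(x)$ and $f(x)=x\psi(x)/s_0$, respectively, $M$ and $N$ equal
$$(1-\varepsilon)E\Big[f\Big(\frac{u\sqrt{1+\|\xi\|^2}}{s_0}\Big)-f\Big(\frac u{s_0}\Big)\Big]+\frac\varepsilon{2q}\sum_j\big[h_f(t_j)+f(d-at_j)-f(d)\big],$$
where
$$h_f(x)=\frac{1+x}2f\big(\tfrac d2-ax\big)+\frac{1-x}2f\big(\tfrac d2+ax\big)-f\big(\tfrac d2\big).$$
The expectation is a bounded multiple of $\|\xi\|^2$, plus $O(T^4)$. Near zero, $h_f$ is an even polynomial with $h_f(0)=0$. In both cases $f(d-v)-f(d)=O(v^2)$, so $M$ and $N$ are $O(T^2)$. More precisely,
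$$\rho(d-v)-\rho(d)=-8v_+^3/d^3+O(v^4).$$
Lemma 4 therefore gives
$$\sigma(H^t)=s_0+\frac1q\sum_{j=1}^q\big[\alpha_2t_j^2-\alpha_3(t_j)_+^3\big]+O(T^4), \tag{7.17}$$
where $\alpha_2$ and $\alpha_3$ do not depend on $t$, $|\alpha_2|\le C$, and $\alpha_3=4\varepsilon a^3/(d^3b_H)\in[c,C]$.

*(c) The priors.* Let $K=\lceil4\log n\rceil$ and $T^2=qK/(e^2n)$, so that $T\to0$. Let
$$F_K(\vartheta)=\sum_{|l|<K}(1-|l|/K)\cos l\vartheta\ \ge0$$
be the Fejér kernel. Under $\Pi_\pm$, the $t_j$ are independent copies of $T\sin\vartheta$, where $\vartheta$ has density $F_K(\vartheta)(1\pm\cos2K\vartheta)/(2\pi)$ on $[0,2\pi]$. The function
$$F_K(\vartheta)\cos2K\vartheta=\sum_{|l|<K}(1-|l|/K)\cos(2K+l)\vartheta$$
contains only frequencies strictly between $K$ and $3K$. So both densities integrate to one, and the moments of $t_1$ up to order $K$ agree under the two priors.

The integral $(2\pi)^{-1}\int_0^{2\pi}|\sin\vartheta|^3\cos l\vartheta\,d\vartheta$ equals $12/(\pi(l^2-1)(l^2-9))$ for even $l$, and vanishes for odd $l$. The weights $1-|l|/K$ with $l$ even add up to $(F_K(0)+F_K(\pi))/2\ge K/2$. Using $x_+^3=(x^3+|x|^3)/2$, we obtain
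$$E_+(t_1)_+^3-E_-(t_1)_+^3\ge T^3\cdot\frac K2\cdot\frac{12}{\pi(3K)^4}\ge\frac{T^3}{50K^3}.$$
Put $\sigma_\pm=s_0+E_\pm[\alpha_2t_1^2-\alpha_3(t_1)_+^3]$. Then $\Delta\ge cT^3/K^3$, which is (i).

The average in (7.17) has standard deviation at most $CT^2/\sqrt q$. This is $o(T^3/K^3)$, because $T\sqrt q\ge cn^{1/6}$. Also $T^4=o(T^3/K^3)$, because $q\le n^\gamma$. Chebyshev's inequality gives (ii).

*(d) Total variation.* Condition on the labels and on all the data except the signs of the outlying responses $\pm ds_0/2$. The law of what we condition on does not depend on $t$. Let $n_j$ be the number of these signs with $X=\sqrt q\,e_j$. It is binomial with mean at most $n/q$, so $E\binom{n_j}l\le(n/q)^l/l!$.

Under either prior, the $q$ groups of signs are conditionally independent. With respect to the uniform law on $\{-1,1\}^{n_j}$, group $j$ has density
$$E_\pm\prod_i(1+\zeta_it_j)=\sum_{S}E_\pm\big[t_j^{|S|}\big]\prod_{i\in S}\zeta_i ,$$
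where $S$ runs over the subsets of $\{1,\dots,n_j\}$. The products $\prod_{i\in S}\zeta_i$ are orthonormal, and the terms with $|S|\le K$ agree under the two priors. By the Cauchy–Schwarz and Jensen inequalities, the expected total variation distance for one group is at most
$$\Big(\sum_{l>K}\frac{(nT^2/q)^l}{l!}\Big)^{1/2}\le\Big(\sum_{l>K}e^{-l}\Big)^{1/2}\le e^{-K/2}\le n^{-2}.$$
Summing over the $q\le n$ groups gives (iii). ∎

**Proof of Theorem 4** The upper bound follows from Theorem 3(b), since $E\ell_n^2\le C/n$. Lemma 2 gives the lower bound $cn^{-1/2}$, which suffices when $p<n^{2/3}$. When $p\ge n^{2/3}$, apply also Lemma 6 with $q=p$, together with F.2. ∎

**Proof of Corollary 1** The summands of $\ell_n$ are centred and uniformly bounded. Moreover, by R.3,
$$E_H[\rho(U_1)-b]^2\ge(1-\varepsilon)\operatorname{var}_{H_0}\rho(U_1)\ge c .$$
The Berry–Esseen theorem thus applies to $\sqrt n\,\ell_n$ uniformly in $H$. Both sufficiency statements now follow from Theorem 3 with $\gamma=3/4$.

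For necessity in (b), suppose $p\ge c_3n^{2/3}\log n$ along a subsequence. Apply Lemma 6 with $q=\lfloor c_3n^{2/3}\log n\rfloor$, so that $\Delta\ge cn^{-1/2}$. If $T_n$ were uniformly asymptotically normal, part (ii) of that lemma and the boundedness of $v_{n,H}$ would give $x>0$ with the following property. The event $\{T_n\le(\sigma_++\sigma_-)/2\}$ has probability at least $\Phi(x)-o(1)$ under $\Pi_+$, and at most $\Phi(-x)+o(1)$ under $\Pi_-$. This contradicts part (iii).

For necessity in (a), part (b) allows us to assume $p\le n^{3/4}$. If $p\ge c\sqrt n$ along a subsequence, Theorem 3(a) gives $\liminf P_{H_0}[\hat\sigma_n\le\sigma(H_0)]>1/2$ along it. Uniform asymptotic normality would force this probability to tend to $1/2$. ∎
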